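\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\NS}{NS}

\begin{document}

\title{An Invertible Reduction from Biased Measures and the Subcritical
Ising Model to the Uniform Measure on the Infinite Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that on the cube with countably many coordinates, a biased
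measure can be reduced to the uniform measure in an invertible way. For
every $0<p\le 1/2$ there is a measure preserving bijection, modulo null
sets, that changes the total influence of every square integrable
function by a factor between $c$ and $C\log(1/p)$. Both bounds are
optimal up to universal constants.

Using this construction, we prove that the plus state of the
nearest-neighbor ferromagnetic Ising model on $\ZZ^d$, without external
field, admits such a bijection with bounded distortion if and only if
$\beta<\beta_c$. Thus, throughout the subcritical phase the model has a
$\pm1$-valued Fourier-Walsh basis in which the Dirichlet form of the
Glauber dynamics is diagonal up to constant factors. We also obtain a
bijection between the infinite cube and infinite-dimensional Gaussian
space that preserves the qualitative properties of noise sensitivity and
noise stability.
\end{abstract}

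\section{Introduction}

\begin{definition}
Let $\mu$ be a probability measure on $J^I$, where $J$ is finite and $I$
is countably infinite. For $f\in L^2(\mu)$, let $\Var_i f$ be the
conditional variance of $f$ given all coordinates except the $i$-th. The
total influence, or energy, of $f$ is
\[
\En(f)=\sum_{i\in I}\E[\Var_i f]\in[0,\infty].
\]
We write $Q$ for the cube $\{0,1\}^{\NN}$ with the uniform measure. A
reduction is a measure preserving map $\Phi:Q\to(J^I,\mu)$. A measure
preserving map is an isomorphism if it has a measurable inverse after
null sets are discarded.
\end{definition}

For the biased measure $\mu_p$ on $\{0,1\}^{\NN}$ we have
$\En(f)=\sum_S|S|\hat f(S)^2$, where $\hat f(S)$ are the biased
Fourier-Walsh coefficients. If $f$ is $\{0,1\}$-valued, this is $p(1-p)$
times the sum of its influences. For a Gibbs measure, $\En$ is the
Dirichlet form of the heat-bath Glauber dynamics.

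A reduction allows one to study $f$ by applying theorems on the uniform
measure to $f\circ\Phi$. The standard reduction for $\mu_p$ produces each
biased bit from its own block of fair bits~\cite{BKKKL}. Friedgut and
Kalai~\cite{FK} showed that it increases the energy of a Boolean function
by a factor $O(\log(1/p))$, and Keller~\cite{Keller} used it to transfer
hypercontractivity and several inequalities of Talagrand without
repeating their proofs. Keller also pointed out its basic limitation:
most functions on the uniform cube are not of the form $f\circ\Phi$. The
reduction identifies the biased theory with only a small part of the
uniform one.

\medskip

In this paper we ask whether a reduction can reach {\it all} functions on
the uniform cube and still control the energy. Between finite cubes this
is impossible for $p\ne1/2$, since the atoms do not match. Between
infinite cubes there are many isomorphisms, but a general one has no
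relation to influences. Our first result is that a suitable isomorphism
loses no more than the standard reduction does.

\begin{theorem}\label{Thm:Main}
There are universal constants $c,C>0$ with the following property. Let
$q$ be a distribution on a finite set $J$, $|J|\ge2$, whose smallest mass
is $p>0$. Then there is an isomorphism
$\Phi:Q\to(J^{\NN},q^{\otimes\NN})$ such that for every square integrable
$f$,
\[
c\,\En(f)\le\En(f\circ\Phi)\le C\log(1/p)\,\En(f).
\]
In particular, this holds for $\mu_p$, for every $0<p\le1/2$.
\end{theorem}

\noindent Neither factor can be improved by more than a constant. No
arithmetic condition on $p$ is needed, and there is no approximation
error.

The theorem can be read as the construction of a basis. Let $\chi_i$ be
the $i$-th coordinate of $\Phi^{-1}$, written as $\pm1$. The finite
products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis which,
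unlike the usual biased basis, consists of $\pm1$-valued functions and is
closed under multiplication. The theorem compares $\En(f)$ with
$\sum_S|S|\langle f,\chi_S\rangle^2$.

\medskip

In this form the question makes sense also for dependent coordinates,
where no Fourier-Walsh expansion is available to begin with. Our main
application answers it for the Ising model at every temperature.

\begin{theorem}\label{Thm:Ising}
Let $d\ge2$, and let $\nu$ be the plus state of the nearest-neighbor Ising
model on $\ZZ^d$ at inverse temperature $\beta\ge0$, without external
field. Let $\beta_c$ be the critical value. The following are equivalent:
\begin{enumerate}
\item $\beta<\beta_c$.
\item There are an isomorphism $\Phi:Q\to(\{\pm1\}^{\ZZ^d},\nu)$ and a
constant $K=K(d,\beta)$ such that
$K^{-1}\En(f)\le\En(f\circ\Phi)\le K\En(f)$ for all $f\in L^2(\nu)$.
\item There are a reduction $\Phi$ and a constant $K$ such that
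$\En(f\circ\Phi)\le K\En(f)$ for all $f\in L^2(\nu)$.
\end{enumerate}
\end{theorem}

\noindent Thus, after a change of coordinates, the Dirichlet form of the
subcritical Glauber dynamics is that of independent fair bits, up to a
constant factor. We do not know of an earlier proof even of the
implication from (1) to (3).

Gaussian space admits no such comparison, since non-trivial indicator
functions have infinite Gaussian Dirichlet energy. Nevertheless, it is
isomorphic to the cube as far as the qualitative notions of Benjamini,
Kalai and Schramm~\cite{BKS} are concerned.

\begin{theorem}\label{Thm:Gauss}
Endow $\RR^{\NN}$ with the standard Gaussian measure and the
Ornstein-Uhlenbeck noise. There is an isomorphism $\Phi:Q\to\RR^{\NN}$
such that an $L^2$-bounded sequence $(f_n)$ is noise sensitive if and
only if $(f_n\circ\Phi)$ is, and is noise stable if and only if
$(f_n\circ\Phi)$ is.
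\end{theorem}

What invertibility adds is that objects can be carried in both
directions. An ordinary reduction transfers inequalities that hold for
all functions. An isomorphism also transfers, up to its distortion,
assertions that certain functions or partitions exist, such as extremal
examples and approximations of small energy. On the other hand, our maps
are not designed to respect individual coordinates or monotonicity.

\medskip

Section~\ref{Sec:Reduction} contains the construction and the proof of
Theorem~\ref{Thm:Main}. In Section~\ref{Sec:Applications} we compare
noise operators and prove Theorems~\ref{Thm:Ising} and~\ref{Thm:Gauss}.
Earlier work, the limits of the method and some open problems are the
subject of Section~\ref{Sec:Discussion}.

\section{The Invertible Reduction}\label{Sec:Reduction}

Let $Y$ be the biased product space. We show separately that $Y\times Q$
is isomorphic to $Q$ and that it is isomorphic to $Y$. This is the scheme
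of Pe{\l}czy\'nski's decomposition method for Banach spaces~\cite{Pel}.

Logarithms are natural, and $\bar f=f-\E f$. The symbols $\lesssim$ and
$\asymp$ denote one-sided and two-sided inequalities up to constant
factors, which are universal unless stated otherwise. Both sides may be
infinite.

\subsection{Products of Spaces and an Entropy Functional}

\begin{definition}
A space is a standard probability space together with a Borel functional
$\En:L^2\to[0,\infty]$, called its energy.\footnote{All our functionals
are obtained from lower semicontinuous ones by integration and by
countable sums, suprema and infima, so they are Borel.} A finite or
countable product of spaces carries the product measure and the energy
$\sum_i\E[\En_i(f)]$, where $\En_i$ acts on the $i$-th variable with the
others fixed. We write $A\approx B$ if there is an isomorphism
$\Phi:A\to B$ such that $\En(f\circ\Phi)\asymp\En(f)$ for all $f$.
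\end{definition}

By Tonelli's theorem, factors may be reordered and regrouped. In
particular, $Q=Q\times Q=Q^{\NN}$. If isomorphisms $\Phi_i$ satisfy
$a\En(f)\le\En(f\circ\Phi_i)\le b\En(f)$, then so does their product,
with the same $a$ and $b$: apply the assumption to each variable and sum.
Thus, countably many relations $\approx$ with a common constant can be
multiplied.

\begin{lemma}\label{Lem:Swindle}
If $Q\approx A\times W$, then $Q\approx A\times Q$. If
$A\approx Q\times W$, then $A\approx Q\times A$. In both cases the
constant is at most squared.
\end{lemma}

\begin{proof}
In the first case,
\[
Q=Q^{\NN}\approx A^{\NN}\times W^{\NN}
=A\times(A^{\NN}\times W^{\NN})\approx A\times Q.
\]
In the second, $A\approx Q\times W=Q\times(Q\times W)\approx Q\times A$.
\end{proof}

We will cut the cube into subcubes and reassemble them. The edges between
different pieces are controlled by the following variant of a functional
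of Bobkov and G\"otze~\cite{BG}:
\[
N(f)=\Var f+\sup_{t\in\RR}\Ent\big((f+t)^2\big),
\qquad \Ent(g)=\E[g\log g]-\E g\,\log\E g.
\]
It depends only on the law of $\bar f$, so {\it every} isomorphism
preserves it.

\begin{lemma}\label{Lem:N}
The functional $N$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[V\bar f^2]\le N(f)+\Var f\cdot\log\E e^V$ for $V\ge0$.
\item[(b)] $N(f)\le2\Ent(f^2)+6\E f^2$.
\item[(c)] For a product measure, $N(f)\le\sum_i\E[N_i(f)]$, where $N_i$
acts on the $i$-th variable.
\item[(d)] If we condition on a random variable, then the average of
$N(f)$ over the conditional measures is at most $6N(f)$.
\item[(e)] On $Q$ we have $N(f)\le3\En(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the entropy inequality
$\E[Vg]\le\Ent(g)+\E g\log\E e^V$, valid for $g\ge0$. Part (c) is the
subadditivity of variance and entropy. Part (e) combines the Poincar\'e
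inequality $\Var f\le\En(f)$ with the logarithmic Sobolev inequality
$\Ent(f^2)\le2\En(f)$ of Gross~\cite{Gross}.

For (b), let $f$ be non-constant and put $V=\log(1+\bar f^2/\Var f)$, so
that $\E e^V=2$. Then
\[
\Ent(\bar f^2)\le\E[V\bar f^2]\le2\E[Vf^2]+2(\E f)^2\,\E V
\le2\Ent(f^2)+4\log2\cdot\E f^2.
\]
Now use Rothaus' inequality~\cite{Rothaus},
$\Ent((f+t)^2)\le\Ent(\bar f^2)+2\Var f$.

For (d), apply (b) to $\bar f$ under each conditional measure. The average
conditional entropy of $\bar f^2$ is at most $\Ent(\bar f^2)$, so we get
the bound $2\Ent(\bar f^2)+6\Var f\le6N(f)$.
\end{proof}

With a distribution $q$ on a finite or countable set $J$ (all masses
being positive) we associate two spaces: $R_q$, whose energy is $\Var$,
and $[q]$, whose energy is $N$. The space in Theorem~\ref{Thm:Main} is
$R_q^{\NN}$. For $f$ on $J\times Q$, put $f_j=f(j,\cdot)$ and
\[
F(f)=\sum_jq_j\En(f_j).
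\]
Parts (c)--(e) of the lemma, and their analogues for the variance, give
\begin{equation}\label{Eq:FN}
\En_{[q]\times Q}\asymp F+N,\qquad
\En_{R_q\times Q}\asymp F+\Var,\qquad
[q\otimes r]\approx[q]\times[r].
\end{equation}
On $\{0,1\}$, with mass $p\le1/2$ at $1$, we have
\begin{equation}\label{Eq:Two}
N(f)\asymp p\log(1/p)\,(f(1)-f(0))^2.
\end{equation}
Indeed, the right hand side equals $\Ent((f-f(0))^2)$. This gives the
lower bound, and (b) applied to $f-f(0)$ gives the upper bound.

\subsection{The Uniform Cube Absorbs a Biased Coordinate}

Put $H(q)=\log\sum_j\sqrt{q_j}$. The core of the construction is the
following statement.

\begin{proposition}\label{Prop:Absorb}
For every finite or countable distribution $q$ with $H(q)<\infty$, there
is an isomorphism $\Phi:Q\to J\times Q$ such that
\[
F(f)+N(f)\lesssim\En(f\circ\Phi)\lesssim F(f)+N(f)+H(q)\Var f.
\]
In particular, $[q]\times Q\approx Q$ with a constant that depends only
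on an upper bound for $H(q)$.
\end{proposition}

We begin with masses that are powers of $2$, continue with a special
family of coins, and then combine the two cases.

\subsubsection{Masses that are powers of $2$}\label{Sec:Dyadic}

Let $q_j=2^{-\ell_j}$ with integers $\ell_j$. Arrange intervals of these
lengths consecutively in $[0,1]$, from the longest down. They are dyadic
intervals, so they partition $Q$, up to a null set, into subcubes defined
by prefixes of lengths $\ell_j$. Put $\Phi(y)=(j,y')$ if $y$ consists of
the $j$-th prefix followed by $y'$, and write $\ell(y)=\ell_j$.

Let $g=f\circ\Phi$. The event $\{i\le\ell\}$ does not depend on $y_i$.
Hence
\[
\sum_i\E[1_{i>\ell}\Var_ig]=F(f),\qquad
\sum_i\E[1_{i\le\ell}\Var_ig]\le\sum_i\E[1_{i\le\ell}\,\bar g^2]
=\E[\ell\,\bar g^2].
\]
Since $\E2^{\ell/2}=e^{H(q)}$, Lemma~\ref{Lem:N}(a) bounds the last
expression by $3N(f)+3H(q)\Var f$. Conversely, $F(f)\le\En(g)$ and
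$N(f)=N(g)\le3\En(g)$. This proves the proposition in the present case.

\subsubsection{Coins with odds $2^{-n}$}

For $n\ge1$, let $\kappa_n$ be the distribution on $\{0,1\}$ with
$\kappa_n(1)/\kappa_n(0)=2^{-n}$. For $D\subset\{1,2,\ldots\}$, let
$\kappa_D=\bigotimes_{n\in D}\kappa_n$. This measure is carried by the
countable set of vectors $x$ with finitely many ones, and
\[
\kappa_D(x)=\frac{2^{-\ell(x)}}{Z_D},\qquad
\ell(x)=\sum_{n\in D}nx_n,\qquad Z_D=\prod_{n\in D}(1+2^{-n}).
\]
We will use the bound
\begin{equation}\label{Eq:Theta}
\sum_x2^{-\ell(x)/2}\le\Theta:=\prod_{n\ge1}(1+2^{-n/2})<\infty.
\end{equation}

\begin{lemma}\label{Lem:Coins}
$[\kappa_D]\times Q\approx Q$, with a constant independent of $D$.
\end{lemma}

\begin{proof}
Let $r$ be the geometric distribution, $r_t=2^{-t-1}$ for $t\ge0$. By
Section~\ref{Sec:Dyadic}, $Q\approx[r]\times Q$. Fix $n$ and write
\[
t=i+n\epsilon+2nk,\qquad 0\le i<n,\quad\epsilon\in\{0,1\},\quad k\ge0.
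\]
Under $r$, the digit $\epsilon$ has law $\kappa_n$ and is independent of
$(i,k)$. Thus $r=\kappa_n\otimes r'$ for some $r'$, and
by~(\ref{Eq:FN}), $Q\approx[\kappa_n]\times([r']\times Q)$.
Lemma~\ref{Lem:Swindle} gives $Q\approx[\kappa_n]\times Q$, with a
constant independent of $n$. Multiplying these relations over $n\in D$
(the case $D=\emptyset$ is trivial), we get
\[
Q\approx\Big(\prod_{n\in D}[\kappa_n]\Big)\times Q.
\]
It remains to show that $\sum_n\E[N_n(f)]\asymp N(f)$ under $\kappa_D$.
One direction is Lemma~\ref{Lem:N}(c). For the other,
(\ref{Eq:Two}) gives
\[
\E[N_n(f)]\lesssim n2^{-n}\,\E\big(f(x^{n\to1})-f(x^{n\to0})\big)^2
\lesssim n\,\E[x_n\bar f^2]+n2^{-n}\Var f,
\]
where $x^{n\to\epsilon}$ is $x$ with $x_n$ set to $\epsilon$. The sum of
the right hand side over $n$ is at most $\E[\ell\bar f^2]+2\Var f$. As
$\E2^{\ell/2}\le\Theta$, this is $O(N(f))$ by Lemma~\ref{Lem:N}(a).
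\end{proof}

\subsubsection{Arbitrary masses}

Every $z\in[1,2)$ equals $Z_D$ for some $D$, by the following classical
greedy expansion. Let $z_0=z$. If $z_{n-1}\ge1+2^{-n}$, put $n$ into $D$
and let $z_n=z_{n-1}/(1+2^{-n})$. Otherwise let $z_n=z_{n-1}$. Since
$1+2^{-n}\le\prod_{k>n}(1+2^{-k})$, induction gives
$1\le z_n\le\prod_{k>n}(1+2^{-k})$. So $z_n\to1$, that is, $z=Z_D$.

\begin{proof}[Proof of Proposition~\ref{Prop:Absorb}]
Write $q_j=2^{-a_j}Z_{D_j}$ with integers $a_j\ge0$. Refine the atom $j$
according to $\kappa_{D_j}$, obtaining a distribution $q'$ on a set $J'$
of pairs:
\[
q'(j,x)=q_j\,\kappa_{D_j}(x)=2^{-a_j-\ell(x)}.
\]
All masses of $q'$ are powers of $2$, and $H(q')\le H(q)+\log\Theta$
by~(\ref{Eq:Theta}).

Apply the isomorphism of Lemma~\ref{Lem:Coins} for $D_j$ on each fiber
$\{j\}\times Q$. This identifies $J\times Q$ with $J'\times Q$. Let $f'$
be the function corresponding to $f$. Using~(\ref{Eq:FN}) on each fiber
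and averaging over $j$, we get
\[
F(f)\asymp F(f')+\sum_jq_jN(f_j).
\]
The last sum is at most $6N(f)$ by Lemma~\ref{Lem:N}(d), and
$N(f)=N(f')$. Therefore $F(f)+N(f)\asymp F(f')+N(f')$. Composing with the
isomorphism $Q\to J'\times Q$ of Section~\ref{Sec:Dyadic} completes the
proof.
\end{proof}

\begin{corollary}\label{Cor:Absorb}
If $q$ is a finite distribution with smallest mass $p\le1/2$, then there
is an isomorphism $\Phi:Q\to R_q\times Q$ such that
$\En(f)\lesssim\En(f\circ\Phi)\lesssim\log(1/p)\,\En(f)$.
\end{corollary}

\begin{proof}
We have $H(q)\le\frac12\log|J|\le\frac12\log(1/p)$. A function $g$ on $J$
satisfies $\bar g^2\le\Var g/p$ pointwise, so Lemma~\ref{Lem:N}(b),
applied to $\bar g$, gives $\Var g\le N(g)\le(2\log(1/p)+6)\Var g$. The
claim follows from Proposition~\ref{Prop:Absorb} and~(\ref{Eq:FN}).
\end{proof}

\subsection{The Biased Cube Absorbs a Fair Coordinate}

In the opposite direction we use von Neumann's extraction of a fair
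bit~\cite{vN}, keeping all the remaining randomness. We state the lemma
in the generality needed for the Ising model.

Let $\mu_k$ be distributions on finite sets $\Omega_k$, $k\ge1$. Suppose
that $\Omega_k$ contains disjoint sets $A_k^0,A_k^1$, matched by a
bijection that preserves $\mu_k$, and that their union $A_k$ satisfies
\begin{equation}\label{Eq:K}
\inf_k\mu_k(A_k)>0,\qquad
1-\sum_{x\in\Omega_k}\mu_k(x)^2\le K\mu_k(A_k).
\end{equation}
For $x\in\prod_k\Omega_k$, let $T$ be the first $k$ with $x_k\in A_k$,
and define $\xi\in\{0,1\}$ by $x_T\in A_T^{\xi}$. Let $x^*=x$ if $\xi=0$,
and otherwise let $x^*$ be obtained by replacing $x_T$ with its partner
in $A_T^0$. Then $\xi$ is a fair bit independent of $x^*$, and
$x\mapsto(\xi,x^*)$ is an isomorphism onto $\{0,1\}\times W$, where $W$
is the set $\{\xi=0\}$ with the conditional measure.

\begin{lemma}\label{Lem:Split}
For a suitable energy on $W$, this map gives
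$\prod_kR_{\mu_k}\approx R_{(1/2,1/2)}\times W$, with a constant
depending only on $K$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $K$. Put $\lambda_k=1-\mu_k(x_k)$ and
\[
V=1+\sum_{k\le T}\lambda_k,\qquad
M(f)=\inf_{t\in\RR}\E[V(f-t)^2],\qquad
\En^{>}(f)=\sum_k\E[1_{T<k}\Var_kf].
\]
We first show that $\En\asymp\En^{>}+M$. Let $\E_k$ denote averaging over
$x_k$. Writing the variance as half the mean squared difference of two
samples, to which only distinct samples contribute, we get
$\Var_kf\le2\E_k[\lambda_k(f-t)^2]$. The event $\{T\ge k\}$ does not
depend on $x_k$, so summation gives $\En\le\En^{>}+2M$.

Conversely, $\E_k\lambda_k\le K\mu_k(A_k)$ by~(\ref{Eq:K}). Hence, for
any $g$,
\begin{align*}
\E[1_{T\ge k}\lambda_kg^2]
&\le2\E[\Var_kg]+2\E[1_{T\ge k}\lambda_k(\E_kg)^2]\\
&\le2\E[\Var_kg]+2K\,\E[1_{T=k}(\E_kg)^2]\\
&\le(2+4K)\E[\Var_kg]+4K\,\E[1_{T=k}\,g^2].
\end{align*}
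Summing over $k$ gives $\E[Vg^2]\lesssim\En(g)+\E g^2$. With $g=1$ we get
$\E V\lesssim1$. With $g=\bar f$ we get $M(f)\lesssim\En(f)$, since
$\Var f\le\En(f)$.

Now $T$, $V$ and the coordinates after $T$ are the same for $x$ and
$x^*$. Define $\En^{>}$ and $M$ on $W$ by the same formulas, and let their
sum be the energy of $W$. Write $f_0,f_1$ for the two functions on $W$
that make up $f$. Then
$\En^{>}(f)=\frac12(\En^{>}(f_0)+\En^{>}(f_1))$, and the energy of $f$ in
the variable $\xi$ is $\frac14\|f_0-f_1\|_2^2$. So it suffices to check
that
\[
M(f)\asymp M(f_0)+M(f_1)+\|f_0-f_1\|_2^2.
\]
The lower bound holds because $M(f)\ge\frac12(M(f_0)+M(f_1))$ and
$M(f)\ge\Var f$. For the upper bound, take any $t_0,t_1$ and put
$m_i=\E[V(f_i-t_i)^2]$. Since $V\ge1$, we have
$|t_0-t_1|\le\sqrt{m_0}+\sqrt{m_1}+\|f_0-f_1\|_2$. Therefore
\[
M(f)\le\E[V(f-t_0)^2]\le m_0+m_1+(t_0-t_1)^2\,\E V
\lesssim m_0+m_1+\|f_0-f_1\|_2^2,
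\]
and we take the infimum over $t_0,t_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Let $Y=R_q^{\NN}$. Grouping the coordinates in pairs gives
$Y\approx R_{q\otimes q}^{\NN}$, with constant $2$. Order $J$, and let
$A^0$ and $A^1$ consist of the strictly increasing and the strictly
decreasing pairs, matched by the swap. With $s=\sum_jq_j^2<1$, the second
condition in~(\ref{Eq:K}) reads $1-s^2\le K(1-s)$, so it holds with
$K=2$. By Lemma~\ref{Lem:Split},
\[
Y=Y^{\NN}\approx(R_{(1/2,1/2)}\times W)^{\NN}=Q\times W^{\NN}.
\]
By Lemma~\ref{Lem:Swindle}, $Y\times Q\approx Y$ with a universal
constant.

On the other hand, the product of countably many copies of the map in
Corollary~\ref{Cor:Absorb} is an isomorphism
$Q=Q^{\NN}\to(R_q\times Q)^{\NN}=Y\times Q$, with the bounds of that
corollary. The composition $Q\to Y\times Q\to Y$ is the required map.
\end{proof}

\begin{remark}
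Both bounds are tight. Suppose that an isomorphism satisfies
$a\En(f)\le\En(f\circ\Phi)\le b\En(f)$. If $f\circ\Phi$ is a coordinate
of $Q$, then $\En(f\circ\Phi)=\Var f\le\En(f)$, so $a\le1$. If $f$
indicates that $x_1$ is an atom of mass $p$, then
$p\log(1/p)=\Ent(f^2)\le2\En(f\circ\Phi)\le2bp$, so
$b\ge\frac12\log(1/p)$.
\end{remark}

\section{Applications}\label{Sec:Applications}

We use the results of Section~\ref{Sec:Reduction} to obtain:
\begin{itemize}
\item a two-sided comparison of noise operators and Fourier tails,
\item the isomorphism theorem for the Ising model, and
\item the qualitative isomorphism with Gaussian space.
\end{itemize}

\subsection{Noise Operators and Fourier Tails}

In this subsection the energy is a closed, densely defined quadratic form
that vanishes exactly on the constants. Let $L\ge0$ be the associated
self-adjoint operator, and let $m_f$ be the spectral measure of $f$. On a
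biased or uniform cube, $e^{-tL}$ is the noise operator with correlation
$e^{-t}$, and $m_f(\{k\})=\sum_{|S|=k}\hat f(S)^2$.

\begin{definition}
Put $\NS_t(f)=\langle f,f-e^{-tL}f\rangle$. An $L^2$-bounded sequence
$(f_n)$ is noise sensitive if $m_{f_n}((0,k])\to0$ for every $k$. It is
noise stable if $\sup_nm_{f_n}((k,\infty))\to0$ as $k\to\infty$.
\end{definition}

\begin{proposition}\label{Prop:Noise}
Let $\Phi$ be an isomorphism between two such spaces, with
$a\En(f)\le\En(f\circ\Phi)\le b\En(f)$ and $0<a\le b<\infty$. Then for
all $f$ and $t>0$,
\[
\tfrac12\NS_{at}(f)\le\NS_t(f\circ\Phi)\le2\NS_{bt}(f).
\]
Moreover, $\Phi$ and $\Phi^{-1}$ preserve noise sensitivity and noise
stability.
\end{proposition}

\begin{proof}
By the spectral theorem,
\[
K_t(f):=\inf_g\big(\|f-g\|_2^2+t\En(g)\big)
=\int\frac{t\lambda}{1+t\lambda}\,dm_f(\lambda).
\]
Composition with $\Phi$ is an isometry {\it onto} $L^2$, so
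$K_{at}(f)\le K_t(f\circ\Phi)\le K_{bt}(f)$. The first claim follows from
$\frac{x}{1+x}\le1-e^{-x}\le\frac{2x}{1+x}$. For the second, a bounded
sequence is noise sensitive exactly when $\Var f_n-K_t(f_n)\to0$ for all
$t>0$, and noise stable exactly when $\sup_nK_t(f_n)\to0$ as $t\to0$.
\end{proof}

Since $m_f((k,\infty))\le2K_{1/k}(f)$, the proof also compares Fourier
tails. For $\mu_p$ and $g=f\circ\Phi$, with $\Phi$ as in
Theorem~\ref{Thm:Main}, we get
\[
\sum_{|S|>k}\hat g(S)^2\lesssim
\sum_S\min\Big(1,\frac{|S|\log(1/p)}k\Big)\hat f(S)^2,\qquad
\sum_{|S|>k}\hat f(S)^2\lesssim
\sum_S\min\Big(1,\frac{|S|}k\Big)\hat g(S)^2.
\]

\subsection{The Ising Model}

Under $\nu$, the conditional law of a spin whose neighbors sum to $h$ is
\[
\pi_h(\pm1)=\frac{e^{\pm\beta h}}{2\cosh(\beta h)}.
\]
The critical value is $\beta_c=\inf\{\beta:\E_\nu\sigma_0>0\}$. We write
$G$ for the space $(\{\pm1\}^{\ZZ^d},\nu,\En)$, and
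$\Lambda_L=[-L,L]^d\cap\ZZ^d$. Let $\psi(L)$ be the mean of $\sigma_0$ in
$\Lambda_L$ with plus boundary conditions. In this subsection all
constants may depend on $d$ and $\beta$.

Besides the Markov property and the standard monotonicity properties of
the model (see~\cite{FV}), we use two known results.

\begin{theorem}\label{Thm:Known}
Let $\beta<\beta_c$.
\begin{enumerate}
\item[(i)] $\psi(L)\le Ce^{-cL}$ for some $c,C>0$.
\item[(ii)] The Ising measure on any finite $\Lambda\subset\ZZ^d$, with
any boundary conditions, satisfies
$\Var f\le C\sum_{v\in\Lambda}\E[\Var_vf]$, where $C=C(d,\beta)$.
\end{enumerate}
\end{theorem}

\noindent For (i), see Duminil-Copin, Raoufi and Tassion~\cite{DRT}. Part
(ii) follows from the logarithmic Sobolev inequality of Bauerschmidt and
Dagallier~\cite{BD}, which builds on~\cite{DSS}. That inequality is
uniform in the external field, hence in the boundary conditions. Its
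constant is bounded in terms of the susceptibility, which is finite for
$\beta<\beta_c$~\cite{ABF}.

In Sections~\ref{Sec:I1}--\ref{Sec:I4} we assume $\beta<\beta_c$, and
prove that $G\approx G\times Q$ and $G\times Q\approx Q$. Together these
give the implication from (1) to (2) in Theorem~\ref{Thm:Ising}.

\subsubsection{Splitting off a cube}\label{Sec:I1}

\begin{proposition}
$G\approx G\times Q$.
\end{proposition}

\begin{proof}
A {\it star} consists of a center in $(4\ZZ)^d$ and its $2d$ neighbors,
the leaves. Distinct stars are not adjacent. So given the spins $\zeta$
outside all stars, the configurations of the stars are independent. Their
laws have atoms bounded below by a constant. Consequently, on each star
the variance is comparable to the sum of the single-site energies.

For each star, let $A^0$ (respectively, $A^1$) be the set of
configurations in which the leaves sum to zero and the center is $-1$
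(respectively, $+1$). Flipping the center matches these sets and
preserves the conditional law, for every $\zeta$. Thus (\ref{Eq:K}) holds
uniformly in $\zeta$.

Divide the stars into infinitely many infinite sequences, and apply
Lemma~\ref{Lem:Split} to each sequence, conditionally on $\zeta$. This
encodes the spins in the stars as a pair $(\xi,x^*)$, where $\xi\in Q$ is
uniform and independent of $(\zeta,x^*)$. The energy of the sites in the
stars is comparable to the energy of $Q$ in the variable $\xi$, plus an
energy computed with $\xi$ fixed. The encoding does not involve $\zeta$.
So resampling a spin outside the stars amounts to resampling it given
$x^*$ and the rest of $\zeta$, with $\xi$ fixed.

Hence $G\approx Q\times W$, where $W$ is the space of pairs
$(\zeta,x^*)$, and Lemma~\ref{Lem:Swindle} applies.
\end{proof}

\subsubsection{Two systems of coordinates for the dynamics}

To prove that $G\times Q\approx Q$, we describe one stationary trajectory
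of the heat-bath dynamics in two ways. Read forwards, it is generated by
a sample of $\nu$ and independent randomness. Read backwards from time
infinity, it is generated by independent randomness alone. The results of
Section~\ref{Sec:Reduction} make each update invertible, so that both
descriptions are isomorphisms.

The points $\pi_h(+1)$ cut $[0,1]$ into finitely many intervals. Let $J$
be the set of these intervals, let $q$ be given by their lengths, and put
$U=R_q\times Q$. By Corollary~\ref{Cor:Absorb}, $U\approx Q$. For
$(j,y)\in U$, put $s_h(j,y)=+1$ if $j\subset[0,\pi_h(+1)]$, and
$s_h(j,y)=-1$ otherwise. Then $s_h$ has law $\pi_h$ and is non-decreasing
in $h$.

Each of the two sets $\{s_h=\pm1\}$, with the conditional measure, is the
product of a finite distribution and $Q$. Identify it with $Q$ by
Corollary~\ref{Cor:Absorb} (or trivially, if the distribution has one
atom). We obtain isomorphisms
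\[
\theta_h:U\to(\{\pm1\},\pi_h)\times Q
\]
with first component $s_h$, which satisfy
\begin{equation}\label{Eq:Update}
\En(f\circ\theta_h)\asymp F(f)+\Var f.
\end{equation}
Indeed, by~(\ref{Eq:FN}) on each of the two sets, $F(f)$ is comparable to
$F(f\circ\theta_h)$ plus the average conditional variance of $f$ given
the spin. Add $\Var f$ to both quantities and use~(\ref{Eq:FN}) on $U$.

\medskip

Let $\Gamma$ be the set of {\it nodes} $(v,t)\in\ZZ^d\times\{0,1,\ldots\}$
for which $t+\sum_iv_i$ is even. We call $t$ the {\it layer} of the node.
For spins $\rho\in\{\pm1\}^\Gamma$ and $w=(v,t)$, put
\[
h^{\pm}(w)=\sum_{v'\sim v}\rho_{(v',t\pm1)},
\]
where $h^-$ is defined for $t\ge1$. Choose $\rho$ at random as follows.
Layers $0$ and $1$ together form a sample of $\nu$. For $t\ge2$, given
the lower layers, the spins in layer $t$ are independent with laws
$\pi_{h^-(w)}$.

The layers form a Markov chain in which any two consecutive layers have
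law $\nu$. Hence, for any $t\ge0$, given the {\it higher} layers, the
spins in layer $t$ are independent with laws $\pi_{h^+(w)}$. Attach to the
nodes independent variables $z_w\in Q$, independent of $\rho$, and let
$\Omega$ be the probability space of $(\rho,z)$. Define
\[
a_w=\begin{cases}(\rho_w,z_w),&t\le1,\\
\theta_{h^-(w)}^{-1}(\rho_w,z_w),&t\ge2,\end{cases}
\qquad\qquad b_w=\theta_{h^+(w)}^{-1}(\rho_w,z_w).
\]
By the conditional laws just described, the $b_w$ are independent samples
of $U$. The $a_w$ with $t\ge2$ are independent samples of $U$ as well,
and are independent of layers $0$ and $1$.

A {\it run} driven by $a$ starts from an arbitrary configuration on a
layer $t\ge1$ and moves up. It gives each node $w$ the spin $s_h(a_w)$,
where $h$ is the sum of the neighboring spins of the run in the preceding
layer. A run driven by $b$ is defined in the same way and moves down. In
both cases $\rho$ is itself a run. All runs from a given layer lie between
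the two {\it extreme runs}, which start from all pluses and all minuses.

Let $\varphi(m)$ be the probability that the extreme runs differ at a
given node after $m$ steps. It does not depend on the node or the
direction, and it is non-increasing. We call a sequence {\it negligible}
if it is $O(m^{-k})$ for every $k$. The next lemma is an argument of
Martinelli and Olivieri~\cite{MO}, adapted to discrete time as
in~\cite{BS}. We include its short proof.

\begin{lemma}\label{Lem:Coalesce}
The sequence $\varphi(m)$ is negligible.
\end{lemma}

\begin{proof}
Let $m$ be even, and let $M(\eta)$ be the mean spin at the origin after
$m$ steps of a run started from a configuration $\eta$ on the even sites.
By spin-flip symmetry, $\varphi(m)$ is the value of $M$ at the all-plus
configuration, and $|M|\le\varphi(m)$. Define $M^{\pm}$ in the same way,
with all spins outside $\Lambda_L$ frozen to $\pm1$. These functions are
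increasing, depend only on the spins in $\Lambda_L$, and satisfy
$M^-\le M\le M^+$.

The frozen dynamics is a finite ergodic chain, so
$\lim_m\varphi(m)\le\psi(L)$ for all $L$. Thus $\varphi(m)\to0$.

Let $\eta'$ be the plus run after $m$ steps, and let $\eta$ be the run
with the same driving variables started from an independent sample of
$\nu$. Then $\eta$ has the law of the even spins under $\nu$, so
$\E M(\eta)=0$. The measure $\nu$ lies between the minus and plus measures
on $\Lambda_L$, which are stationary for the frozen dynamics. Hence
$\E[M^+(\eta)-M^-(\eta)]\le2\psi(L)$. Distinguishing whether or not
$\eta'=\eta$ on $\Lambda_L$, we get
\[
\varphi(2m)=\E[M(\eta')-M(\eta)]\le2\psi(L)+2|\Lambda_L|\varphi(m)^2.
\]
We may assume $\varphi(m)>0$. Taking
$L=\lceil\varphi(m)^{-1/(2d)}\rceil$ and using
Theorem~\ref{Thm:Known}(i) gives $\varphi(2m)\lesssim\varphi(m)^{3/2}$.
So $\varphi(2^km_0)\le2^{-(5/4)^k}$ for a large even $m_0$ and all $k$,
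which implies the claim.
\end{proof}

The variables $a$ determine $(\rho,z)$, layer by layer. The variables $b$
determine $\rho$ almost surely, by Lemma~\ref{Lem:Coalesce} applied to
runs from higher and higher layers, and then they determine $z$. Thus $a$
and $b$ are isomorphisms from $\Omega$ onto the spaces
\[
\Omega_a=G\times Q^{\{w:\,t\le1\}}\times U^{\{w:\,t\ge2\}}
\approx G\times Q,\qquad\Omega_b=U^\Gamma\approx Q.
\]

For $g\in L^2(\Omega)$, let $F_w(g)$ be the average energy of $g$ in the
variable $z_w\in Q$, with $\rho$ and the other $z_u$ fixed. For
$c\in\{a,b\}$, put
\[
\Delta_w^c(g)=\big\|g-\E[g\mid c_u,\ u\ne w]\big\|_2^2.
\]
Fixing $\rho_w$ and $(c_u)_{u\ne w}$ is the same as fixing $\rho$ and
$(z_u)_{u\ne w}$. Also, the field used in the definition of $c_w$ is
determined by $(c_u)_{u\ne w}$. Therefore~(\ref{Eq:Update}) shows that
the energy of $g$ in the space $\Omega_c$ satisfies
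\begin{equation}\label{Eq:Both}
\En_{\Omega_c}(g)\asymp\sum_wF_w(g)+\sum_w\Delta_w^c(g).
\end{equation}
(For $c=a$ and $t\le1$, use the second relation in~(\ref{Eq:FN}) instead
of~(\ref{Eq:Update}).) The first sum does not depend on $c$, so it remains
to compare the second sums.

\subsubsection{Locality}

Let $B_r(w)$ be the set of nodes within $\ell_\infty$-distance $r$ of
$w$.

\begin{lemma}\label{Lem:Local}
There is a negligible sequence $\delta_m$ such that the following holds.
If $c\in\{a,b\}$, $m\ge1$, $r\ge14m$, and an event $A$ is determined by
$(\rho,z)$ on $B_m(w)$, then almost surely
\[
\Pr[A\mid c_u,\ u\notin B_r(w)]\le\Pr[A]+\delta_m.
\]
\end{lemma}

\begin{proof}
By the tower property we may take $r=14m$. Let $w=(v,t)$.

Suppose first that $c=b$, or that $c=a$ and $t\ge2m+2$. Start the extreme
runs at layer $t+2m+1$ if $c=b$, and at layer $t-2m-1$ if $c=a$. Let $C$
be the event that they agree on $B_{m+1}(w)$. It fails with probability
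at most $(2m+3)^{d+1}\varphi(m)$. On $C$, the runs reveal $\rho$ on
$B_{m+1}(w)$, and then $c$ reveals $z$ on $B_m(w)$. So both $C$ and
$A\cap C$ are determined by driving variables in $B_{7m}(w)$. These are
independent of the conditioning, and the conditional probability of $A$
is at most $\Pr[A\cap C]+1-\Pr[C]$.

Suppose now that $c=a$ and $t\le2m+1$. Following the run back to layer
$1$, we see that $A$ is determined by $a$ on $B_{7m}(w)$. The conditioning
affects these variables only by imposing boundary conditions for $\nu$
outside $v+\Lambda_{14m}$. Couple the resulting measure and $\nu$ between
the minus and plus measures in that box. This shows that their marginals
on $v+\Lambda_{7m}$ are within total variation distance
$|\Lambda_{7m}|\psi(7m)$, which is negligible.
\end{proof}

\subsubsection{Comparison of the two energies}\label{Sec:I4}

\begin{proposition}
For all $g\in L^2(\Omega)$, we have
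$\sum_w\Delta_w^a(g)\asymp\sum_w\Delta_w^b(g)$. Consequently,
$G\times Q\approx Q$.
\end{proposition}

\begin{proof}
Let $\{c,c'\}=\{a,b\}$, and fix $w=(v,t)$. Let $\omega\in\Omega$ be
random, and obtain $\tilde\omega$ by resampling $c_w$ from its conditional
law given the other $c_u$. Then
$\Delta_w^c(g)=\frac12\E(g(\omega)-g(\tilde\omega))^2$.

We first bound the region affected by the resampling. Let $\tau$ be the
least $r\ge1$ such that the extreme runs driven by $c$ from layer $t$
agree, after $r$ steps, at all sites within distance $r$ of $v$. There are
two boundary cases. If $c=b$ and no $r\le t$ has this property, put
$\tau=t+1$. If $c=a$ and $t=0$, put $\tau=1$; here the resampling changes
no spin other than $\rho_w$. In all cases, $\tau$ does not depend on
$c_w$.

The spins of $\omega$ and $\tilde\omega$ agree in the layers that precede
$t$ in the direction of the run, and in layer $t$ except at $w$. After $r$
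further steps they can differ only within distance $r$ of $v$. Both lie
between the extreme runs, so they agree from step $\tau$ on. Hence they
agree outside $B_\tau(w)$. Since $c'_u$ is a function of $c_u$ and the
spins in $B_1(u)$,
\begin{equation}\label{Eq:Agree}
c'_u(\omega)=c'_u(\tilde\omega)\qquad
\text{for all }u\notin B_{\tau+1}(w).
\end{equation}

The event $\{\tau>m\}$ has probability at most $(2m+1)^d\varphi(m)$. It is
determined by $c$ on $B_{2m}(w)$, hence by $(\rho,z)$ on $B_{3m}(w)$. We
apply Lemma~\ref{Lem:Local} to this event, with $m=\lfloor r/42\rfloor$.
It gives a negligible sequence $\epsilon_r$, independent of $w$ and equal
to $1$ for $r<42$, such that almost surely
\begin{equation}\label{Eq:Tau}
\Pr[\tau\ge r\mid c'_u,\ u\notin B_r(w)]\le\epsilon_r.
\end{equation}

Put $g_0=g$ and $g_r=\E[g\mid c'_u,\ u\notin B_r(w)]$ for $r\ge1$.
By~(\ref{Eq:Agree}), the function $g_{\tau+1}$ takes the same value at
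$\omega$ and $\tilde\omega$. Therefore
$\Delta_w^c(g)\le2\|g-g_{\tau+1}\|_2^2$. We expand
\[
g-g_{\tau+1}=\sum_{r\ge0}1_{\tau\ge r}\,(g_r-g_{r+1}).
\]
For $r\ge1$, the difference $g_r-g_{r+1}$ depends only on $c'$ outside
$B_r(w)$. By~(\ref{Eq:Tau}), it cannot concentrate on the rare event
$\{\tau\ge r\}$, even if $g$ does. Thus, for all $r\ge0$,
\[
\|1_{\tau\ge r}(g_r-g_{r+1})\|_2^2
\le\epsilon_r\|g_r-g_{r+1}\|_2^2
\le\epsilon_r\|g-g_{r+1}\|_2^2
\lesssim\epsilon_r\sum_{u\in B_{r+1}(w)}\Delta_u^{c'}(g).
\]
For $c'=b$, the last step is the subadditivity of variance. For $c'=a$,
the conditional law inside the box is the product of a finite Ising
measure and independent variables, and we use
Theorem~\ref{Thm:Known}(ii) as well.

By the Cauchy-Schwarz inequality,
\[
\Delta_w^c(g)\lesssim\sum_{r\ge0}(r+1)^2\epsilon_r
\sum_{u\in B_{r+1}(w)}\Delta_u^{c'}(g).
\]
Summing over $w$, we get
\[
\sum_w\Delta_w^c(g)\lesssim
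\Big(\sum_{r\ge0}(r+1)^2(2r+3)^{d+1}\epsilon_r\Big)
\sum_u\Delta_u^{c'}(g),
\]
and the series converges. This holds for both choices of $c$.
By~(\ref{Eq:Both}), $\Omega_a\approx\Omega_b$.
\end{proof}

\subsubsection{The case $\beta\ge\beta_c$}

We have shown that (1) implies (2) in Theorem~\ref{Thm:Ising}, and (2)
clearly implies (3). The remaining implication uses standard
obstructions. Assume (3). Pulling functions back to $Q$, we find that
$\nu$ satisfies $\Var f\le K\En(f)$ and $\Ent(f^2)\le2K\En(f)$.

Let $S_L=\sum_{v\in\Lambda_L}\sigma_v$. We have
$\En(e^{\lambda S_L/2})\le\lambda^2|\Lambda_L|\,\E e^{\lambda S_L}$ for all
real $\lambda$. If $\E\sigma_0>0$, Herbst's argument therefore gives
$\nu(S_L\le0)\le e^{-cL^d}$. On the other hand, the marginal of $\nu$ on
$\Lambda_L$ has density at least $e^{-CL^{d-1}}$ with respect to the
measure with free boundary conditions, which is symmetric. So
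$\nu(S_L\le0)\ge\frac12e^{-CL^{d-1}}$. It follows that $\E\sigma_0=0$, and
$\beta\le\beta_c$.

The Poincar\'e inequality now gives $\E S_L^2\le K|\Lambda_L|$.
Correlations are non-negative and translation invariant, so
$\sum_v\E[\sigma_0\sigma_v]\le K$. This sum diverges at
$\beta_c$~\cite{Simon}. Hence $\beta<\beta_c$, and
Theorem~\ref{Thm:Ising} is proved.\qed

\subsection{Gaussian Space}

The idea is to present $Q$ as a power of a non-atomic space whose spectrum
is discrete, like that of a single Gaussian variable.

\begin{proof}[Proof of Theorem~\ref{Thm:Gauss}]
For $k\ge2$, let $X_k$ be the two-point space with masses $1-1/k$ and
$1/k$, and with energy $\log k\cdot\Var$. By~(\ref{Eq:Two}) and
Proposition~\ref{Prop:Absorb}, $X_k\times Q\approx Q$ uniformly in $k$.
Put $X=\prod_{k\ge2}X_k$. Then $X^{\NN}\times Q\approx Q$. Moreover,
$X^{\NN}$ has the factor $X_2^{\NN}\approx Q$, so
Lemma~\ref{Lem:Swindle} gives $X^{\NN}\approx X^{\NN}\times Q\approx Q$.
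By Proposition~\ref{Prop:Noise}, we may replace $Q$ by $X^{\NN}$.

The space $X$ has no atoms, since $\prod_k(1-1/k)=0$. Identify it with the
Gaussian line by an arbitrary isomorphism. We then have two operators on
$L^2(X)$: that of $X$, with eigenvalues $\sum_{k\in S}\log k$ for finite
sets $S$, and the Ornstein-Uhlenbeck operator, with eigenvalues
$0,1,2,\ldots$. Each has an orthonormal eigenbasis with finitely many
eigenvalues below any bound. Each has the constants as its kernel, and its
other eigenvalues are at least $1/2$.

Call these operators $L$ and $L'$, in either order. Let $\mathbf L$ and
$\mathbf L'$ be their sums over the coordinates of $X^{\NN}$. We claim
that for all $k,\epsilon>0$ there is $k'$ such that every $f$ with
$\mathbf L$-spectrum in $(0,k]$ is within $\epsilon\|f\|_2$ of a function
with $\mathbf L'$-spectrum in $(0,k']$.

Let $V$ be the span of the eigenfunctions of $L$ with eigenvalues in
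$(0,k]$. It is finite dimensional. So for large $m$, the spectral
projection $P$ of $L'$ on $(0,m]$ satisfies
$\|g-Pg\|_2\le\frac{\epsilon}{2k}\|g\|_2$ for all $g\in V$. We have an
orthogonal decomposition $f=\sum_Sf_S$, where $S$ ranges over sets of
between $1$ and $2k$ coordinates, and $f_S\in V^{\otimes S}$. Applying $P$
to one coordinate at a time gives
$\|f_S-P^{\otimes S}f_S\|_2\le\epsilon\|f_S\|_2$. This error depends only
on the coordinates in $S$ and has mean zero in each of them, so the errors
for different $S$ are orthogonal. The function $\sum_SP^{\otimes S}f_S$
proves the claim, with $k'=2km$.

A bounded sequence is noise stable exactly when it can be approximated,
uniformly in $n$, by functions of bounded spectrum. It is noise sensitive
exactly when, for each $k$, its inner products with the unit vectors of
spectrum in $(0,k]$ tend to zero uniformly. By the claim, applied in both
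orders, each of these properties holds for $\mathbf L$ if and only if it
holds for $\mathbf L'$.
\end{proof}

\section{Discussion}\label{Sec:Discussion}

The reductions in~\cite{BKKKL,FK,Keller}, and their extension to general
product spaces in~\cite{GJN}, act on each coordinate separately. For a
finite alphabet they discard the randomness that was not used. Our
construction also begins by writing probabilities as sums of powers of
$2$, as in the method of Knuth and Yao~\cite{KY}. The new point is
Lemma~\ref{Lem:Coins}, which turns the unused randomness back into a
uniform cube at bounded cost. Benjamini, Cohen and Shinkar~\cite{BCS}
constructed a bijection of bounded distortion in a different setting,
between a finite cube and a Hamming ball of the same size.

For dependent measures, analogues of individual influence inequalities
were proved in~\cite{KLMM,CCZ}. Condition (3) of
Theorem~\ref{Thm:Ising} is closer in spirit to Caffarelli's contraction
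theorem~\cite{Caffarelli}, where one transport map carries a whole family
of Gaussian inequalities to another measure. The usual link between the
cube and Gaussian space is the invariance principle~\cite{MOO}. It is
quantitative, but is approximate and requires small influences.
Theorem~\ref{Thm:Gauss} is qualitative, but is an exact correspondence
between all functions.

\medskip

Our results are modeled on the isomorphism theorems of ergodic theory,
with the energy in the role of the shift. Bernoulli shifts are classified
by entropy~\cite{Ornstein}, also under finitary maps~\cite{KS}, and
further invariants appear when the coding length has light
tails~\cite{HP}. Our maps do not commute with the shift, so these
invariants do not constrain them. Van den Berg and Steif~\cite{BS} proved
that the plus state is a finitary factor of an independent process below
$\beta_c$, and not above it. Their map, like our description of the
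trajectory through $b$, is coupling from the past~\cite{PW}. It is not
invertible, and they do not consider Dirichlet forms. The use of a
trajectory in both time directions also appears in Fill's sampling
algorithm~\cite{Fill}. The telescoping sum in Section~\ref{Sec:I4} is
related to the hybrid argument of O'Donnell, Saks, Schramm and
Servedio~\cite{OSSS}.

\medskip

The method has limits. The isomorphisms transfer statements about the
distributions of functions, their energies and their response to noise.
They do not by themselves transfer statements about single influences,
juntas or monotone functions. A function of finitely many biased bits may
also be sent to a function of infinitely many fair bits.

Furthermore, the results do not extend to the continuous cube
$[0,1]^{\NN}$ with the energy $\sum_i\E[\Var_if]$, a setting raised
in~\cite{Keller}. There the functions $f_n=\sqrt n\,1_{\{x_1<1/n\}}$ have
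energy at most $1$, while $\Ent(f_n^2)=\log n$. So every reduction makes
their energies unbounded. By hypercontractivity, it even turns this noise
stable sequence into a noise sensitive one.

\medskip

The main problem we leave open is to characterize the spin systems that
are isomorphic to the uniform cube with bounded distortion. A logarithmic
Sobolev inequality is necessary. Our proof uses in addition the
monotonicity of the Ising model and the polynomial growth of $\ZZ^d$. Does
strong spatial mixing suffice for non-monotone models, such as the Potts
model, and what happens on trees? It would also be interesting to find the
best quantitative form of Theorem~\ref{Thm:Gauss}, as our argument gives
no explicit relation between the two noise rates.

\end{document}
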